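\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage[english]{babel}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{definition}[subsection]{Definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{proposition}[subsection]{Proposition}
\newtheorem{corollary}[subsection]{Corollary}

\newcommand\id{\operatorname{id}}
\newcommand\cl{\operatorname{cl}}
\newcommand\cL{\mathcal{L}}
\newcommand\cM{\mathcal{M}}
\newcommand\cU{\mathcal{U}}

\begin{document}

\title{Operator Fenchel-Moreau duality for $\bar L^0$-valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which proper convex functions $f\colon X\to\bar L^0$ on a Banach space have a dual representation $f(x)=\sup_T\{Tx-f^\ast(T)\}$, where $T$ runs through all continuous linear operators from $X$ to $L^p$.
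For $1\le p\le\infty$ they are exactly the functions which are almost everywhere lower semi-continuous along $p$-null sequences.
For $0\le p<1$ there is a dichotomy.
If $X$ does not contain uniformly complemented copies of $\ell_1^n$, the criterion for $p=1$ applies.
Otherwise, unless the measure is purely atomic, no notion of lower semi-continuity along nets in $X$ is equivalent to the representation.
The proofs rest on a sandwich theorem without interior points, a factorization theorem without approximation property, and a continuous convex function on a compact set which has no affine minorant.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this article is the question which vector-valued convex functions are suprema of continuous affine operators.
Fix a real Banach space $X$ and a $\sigma$-finite measure space $(\Omega,\mathcal F,\mu)$, and write $\bar L^0$ for the complete lattice of equivalence classes of measurable functions with values in $[-\infty,+\infty]$.
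For $0\le p\le\infty$ let $\cL_p$ be the space of continuous linear operators $T\colon X\to L^p$, where $L^0$ carries the topology of local convergence in measure.
The conjugate and the biconjugates of a proper convex function $f\colon X\to\bar L^0$ are
\begin{equation}\label{biconj}
f^\ast(T):=\sup_{x\in X}\{Tx-f(x)\},\qquad f_p^{\ast\ast}(x):=\sup_{T\in\cL_p}\{Tx-f^\ast(T)\}.
\end{equation}
Drapeau, Jamneshan and Kupper \cite{DJK} proved a Fenchel-Moreau theorem for the dual variables $T=\langle\cdot,y\rangle$, where $y$ is a strongly measurable function with values in a space in duality with $X$.
Their criterion, stable lower semi-continuity, tests $f$ along nets of step functions.
As they point out, it excludes even the identity of $L^2$, which is its own biconjugate in the sense of \eqref{biconj}.
We ask which semi-continuity property corresponds to the full class of continuous operators.

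Our first main result, Theorem \ref{t:main1}, states that for every $X$ and $1\le p\le\infty$ one has $f=f^{\ast\ast}_p$ if and only if
\begin{equation}\label{plsc}
f(x)\le\liminf_{n\to\infty}f(x+x_n)\quad\text{almost everywhere}
\end{equation}
for all $x\in X$ and all $p$-null sequences $(x_n)$.
These are the sequences $x_n=\sum_jt_{n,j}z_j$ with $(z_j)\in\ell_p(X)$ and $t_n\to0$ in $\ell_q$, where $1/p+1/q=1$.
The condition involves neither operators nor step functions.
The theorem also computes $f_p^{\ast\ast}$ when \eqref{plsc} fails.
Our second main result, Theorem \ref{t:main2}, treats $0\le p<1$, and thus the largest class $\cL_0$ of dual variables.
Here it depends on the geometry of $X$ whether a theorem of this kind exists at all.
If $X$ does not contain uniformly complemented copies of $\ell_1^n$, then $f=f_p^{\ast\ast}$ is equivalent to \eqref{plsc} for $1$-null sequences.
This covers $L^r$ for $1<r\le\infty$ and the spaces of bounded continuous and of bounded measurable functions.
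For every other $X$, such as $L^1[0,1]$, and every $\mu$ which is not purely atomic, no class of nets in $X$ characterizes $f=f_p^{\ast\ast}$.

For the first result we show that \eqref{plsc} forces the negative parts of $f$ on the unit ball of a projective tensor norm to be bounded in probability.
After a change of density which depends on $f$, the scalar Hahn-Banach theorem produces a linear minorant.
The positive half of the second result follows once every operator in $\cL_0$ is factored through $L^1$, which we do by passing to an ultrapower.
For the negative half we add the entropy function to a linear combination of totally skewed $1$-stable random variables.
In every infinite-dimensional $X$ this gives a continuous convex $L^0$-valued function on a compact convex set without any affine minorant, continuous or not (Theorem \ref{t:example}).
Complemented copies of $\ell_1^n$ make this function pass every test along nets that the linear operators pass.

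Conjugation with respect to operators is classical, see \cite{Zowe,KoKo,BPT,KK}.
A finite continuous convex function has continuous subgradients by the Hahn-Banach-Kantorovich theorem, so the difficulty lies with domains without interior points.
The case $p=\infty$ of Theorem \ref{t:main1} is close to \cite{DJK} and \cite[Section 4.3]{KK}, see Remark \ref{r:DJK}.
For $p<\infty$ we know of no earlier semi-continuity condition which is necessary and sufficient.
The representations in \cite{FKV,GZZ,AZ,BD} require a module structure or a locality property, and the set-valued theory \cite{Hamel} uses other dual variables.
Perturbational duality based on \cite{DJK} is developed in \cite{GJ}.
In contrast to \cite{DJK}, we consider only the norm topology of $X$ and not general dual pairs.
Our methods come from the factorization theory of Nikishin, Rosenthal and Maurey \cite{Nik,Ros,Mau}.
The counterexample draws on Ribe's space \cite{Ribe} and on Kalton's realization of it by random variables \cite{Kal}.

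Section \ref{s:sandwich} contains the setting and the sandwich theorem.
The range $1\le p\le\infty$ is treated in Section \ref{s:p}, and the range $0\le p<1$ in Section \ref{s:0}.

\section{Linear minorants of convex functions}\label{s:sandwich}

\subsection{Preliminaries}
Relations between measurable functions hold almost everywhere (a.e.), and suprema and infima in $\bar L^0$ are essential ones.
They are attained along countable subfamilies.
For a net in $\bar L^0$ we put $\liminf_\alpha u_\alpha:=\sup_\alpha\inf_{\beta\ge\alpha}u_\beta$.
A function $f\colon X\to\bar L^0$ is \emph{proper convex} if $f(x)>-\infty$ for all $x$, if $f(x')\in L^0$ for some $x'$, and if $f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)$ for all $x,y\in X$ and real $0<\lambda<1$.

Let $\cM_p:=\{vT\colon v\in L^0,\,T\in\cL_p\}$.
On $\{|v|\le n\}$ the operator $vT$ agrees with an element of $\cL_p$, and $f^\ast(S)=f^\ast(T)$ on $A$ whenever $1_AS=1_AT$.
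Hence
\begin{equation}\label{local}
f_p^{\ast\ast}(x)=\sup_{T\in\cM_p}\{Tx-f^\ast(T)\}.
\end{equation}
The set $\cM_p$ does not change when $\mu$ is replaced by an equivalent measure.
We therefore replace $\mu$ by an equivalent probability measure $P$, with expectation $E$.
Then $\cM_p$ decreases as $p$ increases, and $\cM_0=\cL_0$.
We use the following form of the Nikishin-Maurey-Yan change of density, see \cite{Yan} and \cite[Lemma 2.3]{BS}.

\begin{lemma}\label{l:density}
If $D\subset L^0_+$ is convex and bounded in probability, there is a strictly positive $w\in L^\infty$ such that $E[wv]\le1$ for all $v\in D$.
\end{lemma}

\subsection{Lower semi-continuity along $p$-null sequences}
In this section and the next, $1\le p\le\infty$ and $q$ is the conjugate exponent.
For $z=(z_j)\in\ell_p(X)$ consider the absolutely convex set
\[
C_z:=\Big\{\sum_jt_jz_j\colon\|t\|_q\le1\Big\}.
\]
If $\sum_k\|z^k\|_p<\infty$, the sequences $z^k$ can be merged into a single $z\in\ell_p(X)$, and then $C_{z^k}\subset C_z$ for all $k$.
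For $T\in\cM_p$, H\"older's inequality gives
\begin{equation}\label{holder}
\sup_{y\in C_z}|Ty|\le\|(Tz_j)_j\|_{\ell_p}<\infty\quad\text{a.e.}
\end{equation}
Indeed, for $T\in\cL_p$ the middle term has $L^p$-norm at most $\|T\|\|z\|_p$.

\begin{definition}
A sequence $(x_n)$ in $X$ is \emph{$p$-null} if there are $z\in\ell_p(X)$ and positive numbers $\varepsilon_n\to0$ with $x_n\in\varepsilon_nC_z$.
For $f\colon X\to\bar L^0$ put
\[
\cl_pf(x):=\inf\Big\{\liminf_nf(x+x_n)\colon(x_n)\text{ is $p$-null}\Big\}.
\]
We call $f$ \emph{$p$-lower semi-continuous} if $f=\cl_pf$, that is, if \eqref{plsc} holds.
\end{definition}

The sets $C_z$ underlie the $p$-compactness of Sinha and Karn \cite{SK}.
The $p$-null sequences were introduced by Pi\~neiro and Delgado \cite{PD}, see also \cite{LT}.
The $\infty$-null sequences are just the norm null sequences.

\begin{proposition}\label{p:cl}
For every $f\colon X\to\bar L^0$ and $x\in X$ one has
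\[
\cl_pf(x)=\inf_{z\in\ell_p(X)}\;\sup_{k\in\mathbb N}\;\inf_{y\in k^{-1}C_z}f(x+y).
\]
\end{proposition}

\begin{proof}
If $x_n\in\varepsilon_nC_z$, then $x_n\in k^{-1}C_z$ for large $n$, which gives ``$\ge$''.
Conversely, fix $z$ and denote the inner infimum by $m_k$.
Choose nonempty finite sets $F_k\subset k^{-1}C_z$ with
\[
E\Big[\arctan\min_{y\in F_k}f(x+y)-\arctan m_k\Big]\le2^{-k}.
\]
The integrands are nonnegative, so they tend to $0$ a.e.
Listing $F_1,F_2,\dots$ one after another, we obtain a $p$-null sequence with $\liminf_nf(x+x_n)=\sup_km_k$.
\end{proof}

\subsection{Sandwich result}
The usual sandwich theorem asks for a continuous concave function below $f$.
We show that a lower bound on each set $C_z$ is enough, with no uniformity in $z$ and no integrability.

\begin{theorem}\label{t:sandwich}
For a proper convex function $f\colon X\to\bar L^0$ the following are equivalent.
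\begin{itemize}
\item[(i)] There is $T\in\cM_p$ with $Tx\le f(x)$ for all $x\in X$.
\item[(ii)] For every $z\in\ell_p(X)$ there is $M_z\in L^0_+$ with $f(sy)\ge-sM_z$ for all $y\in C_z$ and real $s>0$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{holder}, (i) implies (ii).
Assume (ii).
Then $f(0)\ge0$, and we may take
\[
M_z:=\sup\{s^{-1}f(sy)^-\colon s>0,\,y\in C_z\},
\]
so that $M_{cz}=cM_z$ for $c>0$, and $M_z\le M_{z'}$ if $C_z\subset C_{z'}$.

{\it Step 1.} The set $\{M_z\colon\|z\|_p\le1\}$ is bounded in probability.
Otherwise there are $\delta>0$ and $z^k$ with $\|z^k\|_p\le1$ and $P(M_{z^k}>4^k)\ge\delta$.
Merging the sequences $2^{-k}z^k$ gives $z\in\ell_p(X)$ with $P(M_z>2^k)\ge\delta$ for all $k$.
This contradicts $M_z\in L^0$.

{\it Step 2.} We pass to a scalar inequality.
Let $\mathcal S$ and $\mathcal S(X)$ be the spaces of classes of real and of $X$-valued measurable functions with finitely many values.
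On $\mathcal S(X)$ consider the projective seminorm
\[
\pi(\xi):=\inf\Big\{\sum_{j=1}^m\|\phi_j\|_{L^q}\|z_j\|\colon\xi=\sum_{j=1}^m\phi_jz_j,\ \phi_j\in\mathcal S,\ z_j\in X\Big\}.
\]
It satisfies $\pi(1_A\xi)\le\pi(\xi)$.
Let $\mathcal C\subset\mathcal S(X)\times\mathcal S$ consist of all finite sums
\[
(\xi,u)=\sum_is_i1_{A_i}(x_i,c_i),\qquad s_i>0,\ x_i\in X,\ c_i\in\mathbb R,\ f(x_i)\le c_i\text{ on }A_i.
\]
This is a convex cone which contains $0$ and is invariant under multiplication by indicator functions.

Let $(\xi,u)\in\mathcal C$ with $\pi(\xi)<1$.
Write $\xi=\sum_j\phi_jz_j$, where the numbers $\lambda_j:=\|\phi_j\|_{L^q}\|z_j\|$ are positive and have sum less than $1$.
After rescaling, $\|z_j\|=\lambda_j^{1/p}$ and $\|\phi_j\|_{L^q}=\lambda_j^{1/q}$.
Then $\|z\|_p\le1$, and $\rho:=\|(\phi_j)_j\|_{\ell_q}$ satisfies $\|\rho\|_{L^q}\le1$.
We claim that
\begin{equation}\label{lower}
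u\ge-\rho M_z.
\end{equation}
Let $B$ be a non-null atom of the finite algebra generated by the $A_i$ and the $\phi_j$.
On $B$ the functions $\xi$ and $\rho$ have constant values $\xi_B$ and $\rho_B$, and $\xi_B\in\rho_BC_z$.
Let $s$ be the sum of those $s_i$ for which $B\subset A_i$.
If $s=0$, then $u=0$ on $B$.
If $s>0$, then convexity and (ii) yield $u\ge sf(\xi_B/s)\ge-\rho_BM_z$ on $B$, where for $\rho_B=0$ we use $f(0)\ge0$.
This proves \eqref{lower}.

By \eqref{lower} and Step 1, the convex set
\[
D:=\{v\in\mathcal S_+\colon(\xi,-v)\in\mathcal C\text{ for some $\xi$ with }\pi(\xi)<1\}
\]
is bounded in probability.
Let $w$ be given by Lemma \ref{l:density}.
If $(\xi,u)\in\mathcal C$ and $\pi(\xi)<1$, multiplication by $1_{\{u<0\}}$ shows that $u^-\in D$, whence $E[wu]\ge-1$.
By homogeneity,
\begin{equation}\label{scalar}
E[wu]\ge-\pi(\xi)\quad\text{for all }(\xi,u)\in\mathcal C.
\end{equation}

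{\it Step 3.} We construct the operator.
By \eqref{scalar}, the functional
\[
\sigma(\eta):=\inf\{E[wu]+\pi(\eta-\xi)\colon(\xi,u)\in\mathcal C\}
\]
satisfies $-\pi\le\sigma\le\pi$, and it is sublinear on $\mathcal S(X)$.
The Hahn-Banach theorem provides a linear functional $\Lambda\le\sigma$.
For all $x\in X$, $\phi\in\mathcal S$ and $c\in\mathbb R$ we then have
\begin{equation}\label{Lambda}
|\Lambda(\phi x)|\le\|\phi\|_{L^q}\|x\|,\qquad\Lambda(1_Ax)\le cE[w1_A]\quad\text{if }A\subset\{f(x)\le c\}.
\end{equation}
If $p>1$, the first inequality gives $S\in\cL_p$ with $\Lambda(\phi x)=E[\phi Sx]$, and the second gives
\begin{equation}\label{Sx}
Sx\le cw\quad\text{on }\{f(x)\le c\}.
\end{equation}
If $p=1$, then $A\mapsto\Lambda(1_Ax)$ is a finitely additive measure of variation at most $\|x\|$ which vanishes on null sets.
Let $Sx$ be the density of its countably additive part in the Yosida-Hewitt decomposition \cite{YH}.
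Taking the countably additive part is a positive linear contraction which commutes with restriction to measurable sets.
Thus $S\in\cL_1$, and \eqref{Sx} again follows from \eqref{Lambda}.
In both cases, \eqref{Sx} for all rational $c$ shows that $Sx\le wf(x)$.
Hence $T:=w^{-1}S$ satisfies (i).
\end{proof}

\section{Fenchel-Moreau type duality for $1\le p\le\infty$}\label{s:p}

We can now prove the first main result.

\begin{theorem}\label{t:main1}
Let $X$ be a Banach space, $1\le p\le\infty$, and $f\colon X\to\bar L^0$ proper convex.
Then $f$ is $p$-lower semi-continuous if and only if
\[
f(x)=\sup_{T\in\cL_p}\{Tx-f^\ast(T)\}\quad\text{for all }x\in X.
\]
More generally, let $f(x')\in L^0$ and $G:=\{\cl_pf(x')>-\infty\}$.
Then, for every $x\in X$,
\begin{equation}\label{formula}
f_p^{\ast\ast}(x)=\cl_pf(x)\ \text{ on }G,\qquad f_p^{\ast\ast}(x)=-\infty\ \text{ on }\Omega\setminus G.
\end{equation}
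\end{theorem}

\begin{proof}
{\it Step 1.} Let $T\in\cL_p$ and let $(x_n)$ be $p$-null.
By \eqref{holder}, $Tx_n\to0$ a.e.
Since $f(x+x_n)\ge Tx+Tx_n-f^\ast(T)$, it follows that
\begin{equation}\label{easy}
f_p^{\ast\ast}\le\cl_pf\le f.
\end{equation}
Evaluating at $x'$ shows that $f^\ast(T)=+\infty$ outside $G$ for every $T\in\cL_p$.
This is the second identity in \eqref{formula}.

{\it Step 2.} Suppose that the first identity fails at $x$.
After a translation, $x=0$.
Then there are $c\in\mathbb R$ and a non-null set $A\subset G$ with
\begin{equation}\label{gap}
f_p^{\ast\ast}(0)<c<\cl_pf(0)\quad\text{on }A.
\end{equation}
Let $g:=f-c$ on $A$ and $g:=0$ outside $A$.
We verify condition (ii) of Theorem \ref{t:sandwich} for $g$.
Fix $z\in\ell_p(X)$.
By adding a term to $z$, we may assume that $x'\in C_z$.
Let $A_k$ be the subset of $A$ on which
\[
\inf_{y\in k^{-1}C_z}g(y)\ge0,\qquad\inf_{y\in k^{-1}C_z}g(x'+y)\ge-k,\qquad g(x')\le k.
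\]
By Proposition \ref{p:cl}, the sets $A_k$ increase to $A$.
Let $y\in C_z$ and $s>0$.
If $s\le1/k$, then $g(sy)\ge0$ on $A_k$.
If $s>1/k$, put $\lambda:=1/(k(s+1))$.
Then $\lambda(sy-x')\in k^{-1}C_z$, so that on $A_k$
\begin{equation}\label{interp}
-k\le g\big(x'+\lambda(sy-x')\big)\le\lambda g(sy)+(1-\lambda)g(x')\le\lambda g(sy)+k.
\end{equation}
Hence $g(sy)\ge-2k^2(s+1)\ge-2k^2(k+1)s$ on $A_k$.
Thus (ii) holds with $M_z:=\sum_k2k^2(k+1)1_{A_k\setminus A_{k-1}}$, where $A_0:=\emptyset$.

Theorem \ref{t:sandwich} now gives $T\in\cM_p$ with $Ty\le f(y)-c$ on $A$ for all $y\in X$.
So $f^\ast(T)\le-c$ on $A$, and by \eqref{local} this contradicts \eqref{gap}.
We have proved \eqref{formula}.
If $f=\cl_pf$, then $G=\Omega$ and therefore $f=f_p^{\ast\ast}$.
The converse follows from \eqref{easy}.
\end{proof}

On a Banach lattice the ordinary Fatou property turns out to be sufficient for an operator representation.
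No locality, monotonicity or interior point is needed.

\begin{corollary}\label{c:fatou}
Let $X$ be a Banach lattice and $f\colon X\to\bar L^0$ proper convex.
Suppose that $f(x)\le\liminf_nf(x_n)$ for every sequence $(x_n)$ which converges to $x$ in order.
Then $f=f_1^{\ast\ast}$.
If $f$ is also increasing, positive operators suffice in the representation.
\end{corollary}

\begin{proof}
A $1$-null sequence satisfies $|x_n|\le\varepsilon_n\sum_j|z_j|$ and hence converges to $0$ in order.
So Theorem \ref{t:main1} applies.
If $f$ is increasing and $y\ge0$, then $f^\ast(T)\ge Tx'-nTy-f(x')$ for all $n$.
Thus $1_{\{f^\ast(T)<\infty\}}T$ is positive, and it can replace $T$.
\end{proof}

\begin{remark}\label{r:DJK}
The dual variables $\langle\cdot,y\rangle$ of \cite{DJK} belong to $\cM_\infty$.
If $X^\ast$ has the Radon-Nikod\'ym property, every element of $\cM_\infty$ has this form with a strongly measurable $y\colon\Omega\to X^\ast$, because every operator from $L^1$ to $X^\ast$ is representable \cite[Chapter III]{DU}.
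For such a pair $(X,X^\ast)$ the functions characterized in \cite{DJK} are those of the endpoint $p=\infty$.
\end{remark}

\begin{remark}
If $f$ has one continuous affine minorant $a\colon X\to L^p$, then $f_p^{\ast\ast}$ is the supremum of all such minorants.
Indeed, $T-f^\ast(T)$ can be replaced by $a$ outside any set of finite measure on which $f^\ast(T)$ is bounded.
So Theorem \ref{t:main1} also describes the suprema of affine maps with values in the Banach lattice $L^p$ itself.
\end{remark}

\begin{remark}
Suppose that $f(0)\in L^0$.
By \eqref{formula} with $x'=0$, we have $f_p^{\ast\ast}(0)=\cl_pf(0)$ on all of $\Omega$.
By Theorem \ref{t:sandwich}, there is $T\in\cM_p$ with $f(0)=-f^\ast(T)$ if and only if, for each $z\in\ell_p(X)$, the quotients $(f(sy)-f(0))/s$ with $s>0$ and $y\in C_z$ have a lower bound in $L^0$.
When $f$ is the value function of a perturbed vector optimization problem as in \cite{GJ}, this gives the exact duality gap for operator multipliers, and a necessary and sufficient condition for strong duality.
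\end{remark}

\section{Fenchel-Moreau type duality for $0\le p<1$}\label{s:0}

We say that $X$ \emph{contains uniformly complemented copies of $\ell_1^n$} if there is a constant $\kappa$ such that for every $N$ there are operators
\begin{equation}\label{compl}
J\colon\ell_1^N\to X,\quad Q\colon X\to\ell_1^N\quad\text{with}\quad QJ=\id,\ \|J\|\le1,\ \|Q\|\le\kappa.
\end{equation}
By the Maurey-Pisier theorem \cite{MP}, this fails exactly when $X^\ast$ has finite cotype.

\subsection{Factorization result}
For spaces of non-trivial type the next theorem follows from the work of Nikishin and Maurey, and under an approximation hypothesis it belongs to the theory in \cite{Ros,Mau}.
We know of no reference for general $X$.
The functional $\tau$ in the proof is modelled on the singular functionals on weak $L^1$, compare \cite{KP}.

\begin{theorem}\label{t:factor}
If $X$ does not contain uniformly complemented copies of $\ell_1^n$, then $\cL_0=\cM_1$.
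\end{theorem}

We first combine some classical facts.
An AL-space is a Banach lattice whose norm is additive on the positive cone.

\begin{lemma}\label{l:ui}
Let $X$ be as in Theorem \ref{t:factor}, $X_\cU$ an ultrapower of $X$, and $S\colon X_\cU\to Z$ a bounded operator into an AL-space.
For every $\delta>0$ there is $u\in Z_+$ with $\|(|Sx|-u)^+\|\le\delta$ whenever $\|x\|\le1$.
\end{lemma}

\begin{proof}
An embedding of $\ell_\infty^N$ into $X^\ast$ is the adjoint of a surjection $Q\colon X\to\ell_1^N$.
Lifting the unit vectors and rescaling yields \eqref{compl}, with $\kappa$ at most twice the distortion of the embedding.
So $X^\ast$ does not contain the spaces $\ell_\infty^N$ uniformly.
By the local duality of ultraproducts \cite[Section 7]{Hei}, $(X_\cU)^\ast$ is finitely representable in $X^\ast$, and therefore contains no copy of $c_0$.
The dual of $Z$ is a $C(K)$-space.
By Pe{\l}czy\'nski's theorem, every operator from a $C(K)$-space into a space without copies of $c_0$ is weakly compact \cite[Section VI.2]{DU}.
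Hence $S^\ast$ is weakly compact, and so is $S$.
The assertion is now the Dunford-Pettis theorem that relatively weakly compact subsets of an AL-space are almost order bounded \cite[Section 2.5]{MN}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:factor}]
Let $T\in\cL_0$.
Nikishin's theorem \cite{Nik}, \cite[Section III.H]{Woj}, which holds for every Banach space, states that after multiplying $T$ by a strictly positive function one has
\begin{equation}\label{weak}
P(|Tx|>t)\le\|x\|/t\quad\text{for all }x\in X,\ t>0.
\end{equation}
So we assume \eqref{weak}.
Let $W:=\{w\in L^0\colon0<w\le1,\ E[w^{-1/2}]\le2\}$ and
\[
\psi_n:=1+\inf_{w\in W}\sup_{\|x\|\le1}E[w(|Tx|\wedge n)].
\]
This sequence is nondecreasing.
Choose $w_n\in W$ with $E[w_n(|Tx|\wedge n)]\le\psi_n$ for all $\|x\|\le1$.
In the first two steps we suppose that $\psi_n\to\infty$ and derive a contradiction.

{\it Step 1.} We construct an operator into an AL-space.
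Let $V$ be the vector lattice of all sequences $u=(u_n)$ in $L^0$ with
\[
\sup_n\sup_{t>0}tP(|u_n|>t)<\infty\quad\text{and}\quad\sup_n\psi_n^{-1}E[w_n(|u_n|\wedge n)]<\infty.
\]
Fix a free ultrafilter $\cU$ on $\mathbb N$ and put $\tau(u):=\lim_\cU\psi_n^{-1}E[w_n(|u_n|\wedge n)]$.
For $u,v\in V_+$ we have
\[
0\le u_n\wedge n+v_n\wedge n-(u_n+v_n)\wedge n\le n1_{\{u_n+v_n>n\}},
\]
and the expectation of the right-hand side is bounded in $n$.
Since $w_n\le1$ and $\psi_n\to\infty$, the functional $\tau$ is additive on $V_+$.
Being also monotone there, it is positively homogeneous.
So $\tau$ is a lattice seminorm, and the completion $Z$ of $V/\{\tau=0\}$ is an AL-space.
If $(x_n)$ is a bounded sequence in $X$, then $(Tx_n)\in V$ by \eqref{weak} and the choice of $w_n$.
Moreover $\tau((Tx_n))\le1$ if $\lim_\cU\|x_n\|<1$.
Hence $(x_n)\mapsto(Tx_n)$ induces a linear contraction $X_\cU\to Z$.

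{\it Step 2.} We improve the weights.
By Lemma \ref{l:ui} and the density of $V_+$ in $Z_+$, there is $u\in V_+$ such that $\tau\big(((|Tx_n|-u_n)^+)_n\big)\le1/18$ for every sequence $(x_n)$ in the unit ball of $X$.
Put
\[
\gamma_n:=\sup_{\|x\|\le1}E\big[w_n\big((|Tx|-u_n)^+\wedge n\big)\big].
\]
Choosing $x_n$ which attains this supremum up to $1$, we find $\lim_\cU\gamma_n/\psi_n\le1/18$.
By the first condition in the definition of $V$, there is $R>0$ with $E[u_n^{1/2}]\le R^{1/2}$ for all $n$.
The weight $w_n':=\min\{1,\,9w_n,\,9R/u_n\}$ belongs to $W$, because
\[
E[(w_n')^{-1/2}]\le1+\tfrac13E[w_n^{-1/2}]+\tfrac13R^{-1/2}E[u_n^{1/2}]\le2.
\]
From $|Tx|\wedge n\le u_n+\big((|Tx|-u_n)^+\wedge n\big)$ we obtain
\[
\psi_n\le1+\sup_{\|x\|\le1}E[w_n'(|Tx|\wedge n)]\le1+9R+9\gamma_n.
\]
Dividing by $\psi_n$ and passing to the limit along $\cU$ gives $1\le1/2$.
Therefore $\psi:=\sup_n\psi_n$ is finite.

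{\it Step 3.} Let $v=\sum_j\lambda_j|Tx_j|$ be a convex combination with $\|x_j\|\le1$, and let $v_n:=\sum_j\lambda_j(|Tx_j|\wedge n)$.
By H\"older's inequality,
\[
E[v_n^{1/3}]\le E[w_nv_n]^{1/3}E[w_n^{-1/2}]^{2/3}\le(4\psi)^{1/3}.
\]
By monotone convergence the same bound holds for $v$.
So the convex hull of $\{|Tx|\colon\|x\|\le1\}$ is bounded in probability.
Lemma \ref{l:density} gives $w>0$ with $wT\in\cL_1$.
\end{proof}

\subsection{A convex function without affine minorants}
A net $(u_\alpha)$ in $L^0$ is said to converge a.e.\ to $u$ if $\inf_\alpha\sup_{\beta\ge\alpha}|u_\beta-u|=0$.
In this case the decreasing net $\sup_{\beta\ge\alpha}|u_\beta-u|$ tends to $0$ in probability.

\begin{theorem}\label{t:example}
Let $P$ be atomless and $X$ infinite-dimensional.
There are a compact convex set $K\subset X$ and a convex function $f\colon K\to L^0$, continuous as a map into $L^p$ for every $0\le p<1$, with the following properties.
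\begin{itemize}
\item[(i)] If $a\colon K\to L^0$ is affine and $a(x)\le f(x)$ on a set $A\in\mathcal F$ for all $x\in K$, then $P(A)=0$.
\item[(ii)] Suppose that $X$ contains uniformly complemented copies of $\ell_1^n$, and put $f:=+\infty$ outside $K$.
Let $0\le p<1$ and $x\in X$, and let $(x_\alpha)$ be a net in $X$ with $Tx_\alpha\to Tx$ a.e.\ for all $T\in\cL_p$.
Then $f(x)\le\liminf_\alpha f(x_\alpha)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\kappa$ be as in \eqref{compl} in the situation of (ii), and $\kappa:=1$ otherwise.
Put $\varepsilon_n:=(4+4\kappa)^{-n}$ and choose integers $N_n$ with $\varepsilon_n\log N_n\ge2n$.

{\it Step 1.} We choose operators $J_n\colon\ell_1^{N_n}\to X$ and $Q_n\colon X\to\ell_1^{N_n}$ with
\[
\|J_n\|\le1,\qquad Q_nJ_n=\id,\qquad Q_mJ_n=0\quad\text{for }m\ne n.
\]
Any infinite biorthogonal system provides such operators.
In the situation of (ii) we can achieve in addition
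\begin{equation}\label{Qn}
\|Q_n\|\le(1+\kappa)^n.
\end{equation}
Indeed, suppose that the operators with index $m<n$ are given.
Let $d:=\sum_{m<n}N_m$, and take $J,Q$ from \eqref{compl} for $N=(d+1)N_n$.
Split the coordinates of $\ell_1^N$ into $N_n$ blocks of length $d+1$.
The $i$-th block supports a unit vector $b_i$ with $Q_mJb_i=0$ for all $m<n$.
The maps $Bv:=\sum_iv_ib_i$ and $B'v:=(\langle\operatorname{sign}b_i,v\rangle)_i$ are contractions with $B'B=\id$.
Then
\[
J_n:=JB,\qquad Q_n:=B'Q\Big(\id-\sum_{m<n}J_mQ_m\Big)
\]
satisfy the required identities, and $\|Q_n\|\le\kappa(1+\sum_{m<n}\|Q_m\|)$.
By induction, $1+\sum_{m\le n}\|Q_m\|\le(1+\kappa)^n$.

{\it Step 2.} We define $K$ and $f$.
Let $\Delta_n\subset\ell_1^{N_n}$ be the simplex of probability vectors, with vertices $e_i$.
The map $u\mapsto\sum_n2^{-n}J_nu_n$ is an affine homeomorphism of $\prod_n\Delta_n$ onto a compact convex set $K\subset X$.
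Its inverse is given by $u_n=2^nQ_nx$, and we identify $x$ with $u$.

Let $\zeta$ be a totally skewed $1$-stable random variable with
\[
E[e^{\mathrm is\zeta}]=\exp\big(-\tfrac\pi2|s|-\mathrm is\log|s|\big).
\]
It satisfies $E|\zeta|^p<\infty$ for $0<p<1$, see \cite[Chapter 1]{ST}.
As $P$ is atomless, there are independent copies $\zeta_{n,i},\zeta'_{n,i}$ of $\zeta$ on $\Omega$, for $n\in\mathbb N$ and $i\le N_n$.
For $v\in\Delta_n$ put
\[
\varphi_n(v):=\sum_iv_i\zeta_{n,i}+\sum_iv_i\log v_i.
\]
This function is convex and continuous.
Since $\sum_iv_i\log|sv_i|=\log|s|+\sum_iv_i\log v_i$, the characteristic function shows that $\varphi_n(v)$ has the law of $\zeta$ for every $v\in\Delta_n$.
Consequently the series
\[
f(u):=\sum_n\varepsilon_n\varphi_n(u_n)
\]
converges in $L^p$, uniformly on $K$, for every $0<p<1$.
Its sum is convex and continuous.

{\it Step 3.} We prove (i).
Let $h:=f-a$, so that $h\ge0$ on $A$.
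For $u\in K$ let $u[n,v]$ be the point obtained by replacing $u_n$ with $v$.
Fix $u\in K$.
The map $v\mapsto h(u[n,v])-\varepsilon_n\sum_iv_i\log v_i$ is affine on $\Delta_n$.
Evaluating it at the uniform distribution on a nonempty set $I\subset\{1,\dots,N_n\}$ gives
\[
\frac1{|I|}\sum_{i\in I}h(u[n,e_i])\ge\varepsilon_n\log|I|\quad\text{on }A.
\]
There are finitely many such sets $I$.
Hence, at almost every point of $A$, at most $e^{n/\varepsilon_n}\le N_n^{1/2}$ indices $i$ satisfy $h(u[n,e_i])\le n$.
By averaging over $i$ we find $i_n$ with
\begin{equation}\label{vertex}
P\big(A\cap\{h(u[n,e_{i_n}])\le n\}\big)\le N_n^{-1/2}.
\end{equation}
Let $\tilde u:=(e_{i_n})_n\in K$.
For every $n$,
\[
h(u)+h(\tilde u)=h(u[n,e_{i_n}])+h(\tilde u[n,u_n]).
\]
This identity holds for $a$ because the two pairs of points have the same midpoint, and for $f$ because $f$ is a sum of functions of one coordinate.
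The last term is nonnegative on $A$.
So \eqref{vertex} gives $P(A\cap\{h(u)+h(\tilde u)\le n\})\le N_n^{-1/2}$.
Since $h(u)+h(\tilde u)$ is finite, letting $n\to\infty$ yields $P(A)=0$.

{\it Step 4.} We prove (ii).
Define $f'$ like $f$, with $\zeta'_{n,i}$ in place of $\zeta_{n,i}$, and put
\[
Tx:=\sum_n2^n\varepsilon_n\sum_i(Q_nx)_i(\zeta_{n,i}-\zeta'_{n,i}),\quad x\in X.
\]
The differences $\zeta_{n,i}-\zeta'_{n,i}$ are independent copies of a symmetric Cauchy variable.
The $n$-th term therefore has the law of this variable multiplied by $2^n\varepsilon_n\|Q_nx\|_1$, and this factor is at most $2^{-n}\|x\|$ by \eqref{Qn}.
Thus $T\in\cL_p$ for all $p<1$.
The entropy terms cancel in $f-f'$, so that $f-f'=T$ on $K$.

Let $(x_\alpha)$ be as in (ii).
If $x_\alpha\notin K$ eventually, there is nothing to prove.
Otherwise we discard the indices with $x_\alpha\notin K$, which does not change the limit inferior.
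The operators with values in the constant functions show that $x_\alpha\to x$ weakly.
Since $K$ is compact, $x\in K$ and $x_\alpha\to x$ in norm.
Put $d_\alpha:=f(x_\alpha)-f(x)$ and $d'_\alpha:=f'(x_\alpha)-f'(x)$.
These two families are independent, $d_\alpha-d'_\alpha=T(x_\alpha-x)$, and $d'_\alpha\to0$ in probability.

We conclude by the usual symmetrization argument.
Fix $\delta>0$, and let $\alpha$ be so large that $P(|d'_\beta|\le\delta)\ge1/2$ for all $\beta\ge\alpha$.
Choose $\beta_k\ge\alpha$ with $\sup_k|d_{\beta_k}|=\sup_{\beta\ge\alpha}|d_\beta|$.
Let $B_k$ be the event that $k$ is the first index with $|d_{\beta_k}|>2\delta$.
The events $B_k\cap\{|d'_{\beta_k}|\le\delta\}$ are disjoint and have probability at least $P(B_k)/2$.
On the $k$-th of them, $|T(x_{\beta_k}-x)|>\delta$.
Hence
\[
P\Big(\sup_{\beta\ge\alpha}|d_\beta|>2\delta\Big)\le2P\Big(\sup_{\beta\ge\alpha}|T(x_\beta-x)|>\delta\Big).
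\]
The right-hand side tends to $0$, and so $f(x_\alpha)\to f(x)$ a.e.
\end{proof}

\subsection{The dichotomy}
Let $\mathcal N$ be any class of pairs $((x_\alpha),x)$ consisting of a net in $X$ and a point of $X$.
We call $f$ \emph{$\mathcal N$-lower semi-continuous} if $f(x)\le\liminf_\alpha f(x_\alpha)$ for all pairs in $\mathcal N$.
This includes order lower semi-continuity with respect to an arbitrary topology or convergence structure on $X$.
The second main result reads as follows.

\begin{theorem}\label{t:main2}
Let $0\le p<1$ and suppose that $\mu$ is not purely atomic.
For a Banach space $X$ the following are equivalent.
\begin{itemize}
\item[(i)] $X$ does not contain uniformly complemented copies of $\ell_1^n$.
\item[(ii)] A proper convex function $f\colon X\to\bar L^0$ has the representation
\begin{equation}\label{rep0}
f(x)=\sup_{T\in\cL_p}\{Tx-f^\ast(T)\}\quad\text{for all }x\in X
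\end{equation}
if and only if it is $1$-lower semi-continuous.
\item[(iii)] There is a class $\mathcal N$ such that a proper convex function $f\colon X\to\bar L^0$ has the representation \eqref{rep0} if and only if it is $\mathcal N$-lower semi-continuous.
\end{itemize}
Under (i), and for arbitrary $\mu$, one has $f_p^{\ast\ast}=f_1^{\ast\ast}$ for every proper convex $f$.
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$: We have $\cM_1\subset\cM_p\subset\cL_0$, and these sets coincide by Theorem \ref{t:factor}.
So $f_p^{\ast\ast}=f_1^{\ast\ast}$ by \eqref{local}, and Theorem \ref{t:main1} applies.

$(ii)\Rightarrow(iii)$: Take the pairs $((x+x_n),x)$ with $(x_n)$ $1$-null.

$(iii)\Rightarrow(i)$: For $T\in\cL_p$ both $T$ and $-T$ are proper convex and satisfy \eqref{rep0}.
They are therefore $\mathcal N$-lower semi-continuous, which means that $Tx_\alpha\to Tx$ a.e.\ for every pair in $\mathcal N$.
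Suppose that (i) fails, and let $\Omega_0$ be a non-null set without atoms.
Define $f$ on $\Omega_0$ by Theorem \ref{t:example}, applied to $P(\cdot\,|\,\Omega_0)$, and put $f(x):=0$ outside $\Omega_0$ for all $x\in X$.
Then $f$ is proper convex, and it is $\mathcal N$-lower semi-continuous by Theorem \ref{t:example}(ii).
For every $T\in\cL_p$, the map $T-f^\ast(T)$ is an affine minorant of $f$ on the set $\{f^\ast(T)<\infty\}$.
By Theorem \ref{t:example}(i), this set meets $\Omega_0$ in a null set.
Thus $f_p^{\ast\ast}=-\infty$ on $\Omega_0$, which contradicts (iii).
\end{proof}

On a Hilbert space the criterion takes a form which resembles Sazonov's theorem on cylindrical measures.

\begin{corollary}
Let $X$ be a Hilbert space and $f\colon X\to\bar L^0$ proper convex.
Then $f=f_0^{\ast\ast}$ if and only if $f(x)\le\liminf_nf(x+St_n)$ for every $x\in X$, every Hilbert-Schmidt operator $S\colon\ell_2\to X$ and every norm null sequence $(t_n)$ in $\ell_2$.
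\end{corollary}

\begin{proof}
The sequences $(St_n)$ are exactly the $2$-null sequences.
By Theorems \ref{t:main1} and \ref{t:factor} it suffices to recall Maurey's argument for $\cL_1\subset\cM_2$.
Let $T\in\cL_1$, and let $v=\sum_j\lambda_j|Tx_j|^2$ be a convex combination with $\|x_j\|\le1$.
Khintchine's inequality and the parallelogram law give $E[v^{1/2}]\le\sqrt2\,\|T\|$.
So Lemma \ref{l:density} provides $w>0$ with $w^{1/2}T\in\cL_2$.
\end{proof}

\begin{remark}
The obstruction in Theorem \ref{t:main2} concerns nets in $X$.
It disappears if one admits step functions, as in \cite{DJK}, and lets the condition refer to the operators themselves.
Let $f_s(\sum_kx_k1_{A_k}):=\sum_kf(x_k)1_{A_k}$ be the extension to step functions, and let $r$ run through the maps $x\mapsto\max_{i\le n}|T_ix|$ with $T_i\in\cL_0$.
On every Banach space, a proper convex $f$ satisfies $f=f_0^{\ast\ast}$ if and only if
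\[
f(x)=\sup_r\inf\{f_s(x+\xi)\colon\xi\text{ a step function with }r_s(\xi)\le1\}\quad\text{for all }x\in X.
\]
Necessity follows by taking $r=k|T\cdot|$ with $k\to\infty$.
For sufficiency, suppose after a translation that $f_0^{\ast\ast}(0)<c<f(0)$ on a non-null set, and put $g:=f-c$.
Test the condition at $0$ and at $x'$ with $\xi=y1_{\{r(y)\le1\}}$.
This gives $r$, $k$ and a non-null subset $A$ on which $g(x')\le k$ and $r(x')\le k$, and such that $g(y)\ge0$ and $g(x'+y)\ge-k$ on $A\cap\{r(y)\le1\}$ for all $y$.
On $A\cap\{m-1<r(y)\le m\}$, $m\ge2$, argue as in \eqref{interp} with $s=1$ and $\lambda=1/(m+k)$.
It follows that $g\ge-Mr$ on $A$, where $M:=2k(k+2)$.
On $A$, the map
\[
y\mapsto Mr(y)\wedge\inf\{sg(y')+Mr(y-sy')\colon s>0,\ y'\in X\}
\]
is then finite and sublinear.
By the Hahn-Banach-Kantorovich theorem it has a linear minorant $T$, which we extend by $0$ outside $A$.
Then $|Ty|\le Mr(y)$, so $T\in\cL_0$, and $T\le g$ on $A$.
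This contradicts $f_0^{\ast\ast}(0)<c$.
\end{remark}

\end{document}
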